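# Partial Proximal Minimization with Entropy Terms: Stalling and Sharp Penalty Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel partial proximal minimization algorithm of Bertsekas and Tseng with entropy proximal terms, a case excluded from their analysis. Their convergence theorem does not extend to it. On the dual of a linear program, the iterates can remain positive and converge to a nonoptimal point from an open set of starting points, although every subproblem has a unique solution.

We then measure this failure exactly. We assume a nonempty compact solution set, nondecreasing penalty parameters, and nonzero weights bounded away from zero, and we assume that at each iteration every variable appears in some proximal term. For fixed weights and penalty parameter $c$, we compute the worst-case limiting error. Its supremum over all choices of blocks and weights is $\|x^*\|_1/(ec)$, where $x^*$ is the minimizer. When $m\ge2$ processors may change their subsets, the parameters $c_0r^k$ guarantee convergence to the optimal value if and only if $r\ge m$. When the subsets are unions of $q$ blocks of unrestricted size, the corresponding threshold is $(1+\sqrt5)/2$ for $q=3$ and $\sqrt{\lfloor q^2/4\rfloor}$ for $q\ge4$.

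## 1. INTRODUCTION

The entropy minimization algorithm for a closed proper convex function $f$, equal to $+\infty$ outside the nonnegative orthant of $\mathbb R^n$, is the iteration

$$x^{k+1}=\arg\min_y\Big\{f(y)+\frac1{c_k}\sum_{i=1}^n d(y_i,x_i^k)\Big\},\qquad d(y,x)=y\ln\frac yx-y+x. \tag{1}$$

It is dual to the exponential multiplier method [KoB72], [TsB93], and it is a basic example of a Bregman proximal method [CeZ92], [ChT93], [Eck93]. If $f$ has a minimizer and $x^0$ is a positive vector in its domain, then $f(x^k)$ tends to the minimum value $f^*$ whenever $\sum_kc_k=\infty$ [ChT93].

Bertsekas and Tseng [BeT94] introduced a parallel form of proximal minimization, motivated by the constraint distribution method of Ferris and Mangasarian [FeM91]. Each processor keeps the proximal terms of only a subset of the variables, and the next iterate is a convex combination of the results. Their Prop. 2(a) covers a class of terms $\phi(y_i-x_i)$ that includes the quadratic. It states that $f(x^k)\to f^*$ for arbitrary subsets and weights, provided that the set of minimizers is nonempty and compact and $\{c_k\}$ is nondecreasing. They point out that their analysis does not reach entropy terms or the exponential penalty.

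We show that the statement is false for entropy terms, and we determine by how much. Under the assumptions of Section 2, the results are as follows.

(a) With fixed subsets and weights, and with $c_k\uparrow\bar c$, the worst-case value of $\lim_k f(x^k)-f^*$ is given by an explicit formula (Prop. 2). It is at most $\|x^*\|_1/(e\bar c)$, and the constant $1/e$ is best possible. For $\bar c<\infty$, every choice other than (1) itself fails on some linear program.

(b) When $m\ge2$ processors may change their subsets, even $c_k\to\infty$ is not enough. The condition $\sum_kc_k/m^k=\infty$ is sufficient. For each $r<m$ and each $c_0$, a single linear program defeats all sequences with $c_{k+1}\le rc_k$ (Prop. 3).

(c) When the subsets are formed from $q\ge3$ blocks of variables, the critical growth ratio is the golden ratio for $q=3$ and $\sqrt{\lfloor q^2/4\rfloor}$ for $q\ge4$ (Prop. 4).

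The examples use two variables per block. They are polyhedral, except for the one that attains the golden ratio.

Other work on partial proximal terms, from Ha [Ha90] to Li, Rockafellar, and Sun [LRS26], concerns quadratic terms. We know of no earlier analysis of the parallel entropy version. The closest negative result is due to Chen, Li, and So [CLS24]. They show that Bregman methods, started close enough to certain nonoptimal boundary points, stay nearby for any prescribed finite number of iterations, even on linear programs. In our examples the trapping is permanent, and it survives geometric growth of $c_k$. Bolte and Pauwels [BoP22] construct nonconvergent iterates for block coordinate descent and for a Bregman method with a specially designed kernel, but there the cost still tends to its minimum.

Several of our tools are borrowed. The descent argument is that of [BeT94], and the use of $\sum_ix_i^*\ln x_i^k$ to measure progress comes from [ChT93] and [TsB93]. Building a convex function around prescribed iterates and subgradients is a familiar device; see [THG17], [BoP22]. The norm used in Section 5 follows Rota and Strang [RoS60].

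Section 2 derives the estimate behind our upper bounds, and Section 3 gives the construction behind our lower bounds. Sections 4 and 5 treat fixed and varying weights. Section 6 interprets the examples in terms of multiplier methods.

## 2. THE ALGORITHM AND A BASIC ESTIMATE

Let $\{1,\dots,n\}$ be partitioned into blocks $B_1,\dots,B_q$, and let $Q=\{1,\dots,q\}$. For $I\subseteq Q$, put $B(I)=\bigcup_{j\in I}B_j$. Taking blocks of one element allows arbitrary subsets of variables. For $z\in\mathbb R^q$ we write $z(I)=\sum_{j\in I}z_j$, and $\mathbf 1$ denotes the vector of ones.

Iteration $k$ uses a family $\mathcal C_k$ of subsets of $Q$, one per processor, and positive weights $\alpha_I^k$, $I\in\mathcal C_k$, that add up to one. It computes

$$\tilde x_I^k\in\arg\min_y\Big\{f(y)+\frac1{c_k}\sum_{i\in B(I)}d(y_i,x_i^k)\Big\},\qquad I\in\mathcal C_k, \tag{2}$$

$$x^{k+1}=\sum_{I\in\mathcal C_k}\alpha_I^k\tilde x_I^k. \tag{3}$$

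The following assumption is in force throughout.

**Assumption A:**

(a) The function $f$ is closed, proper, convex, and equal to $+\infty$ outside $\mathbb R^n_+$. Its set of minimizers $X^*$ is nonempty and compact. Also, $x^0>0$ and $f(x^0)<\infty$.

(b) We have $0<c_0\le c_1\le\cdots$, and each $\mathcal C_k$ consists of nonempty sets whose union is $Q$.

The covering condition in (b) keeps the iterates positive. It thus excludes the trivial failure in which a variable is set to zero and then frozen by the entropy term. Our upper bounds also use the following assumption, which is condition (17) of [BeT94].

**Assumption B:** There is an $\underline\alpha>0$ such that $\alpha_I^k\ge\underline\alpha$ for all $k$ and $I\in\mathcal C_k$.

**Lemma 1:**

(a) The minimum in (2) is attained, $\tilde x^k_{I,i}>0$ for $i\in B(I)$, and $x^k>0$. The sequence $\{f(x^k)\}$ is nonincreasing, and the components of all the $x^k$ and $\tilde x_I^k$ are bounded by some $R$.

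(b) Let Assumption B hold, and let $\delta=\lim_kf(x^k)-f^*$. There is a sequence $\epsilon_k\to0$ such that

$$\sum_{i\in B(I)}x_i^*\ln\frac{\tilde x^k_{I,i}}{x_i^k}\ge c_k(\delta-\epsilon_k)\qquad\forall\,k,\ I\in\mathcal C_k,\ x^*\in X^*. \tag{4}$$

**Proof:** (a) The level sets of $f$ are compact [Roc70, Cor. 8.7.1]. Suppose that $x^k>0$ and $f(x^k)<\infty$. Then (2) has a solution $y$. If $y_i=0$ for some $i\in B(I)$, the objective of (2) would have slope $-\infty$ at $y$ in the direction $x^k-y$, which is impossible. The covering condition now gives $x^{k+1}>0$. Comparing $y$ with $x^k$ in (2), we obtain

$$0\le\frac1{c_k}\sum_{i\in B(I)}d(y_i,x_i^k)\le f(x^k)-f(y). \tag{5}$$

By convexity, $f(x^{k+1})\le f(x^k)$. By induction, all the vectors lie in the level set $\{x\mid f(x)\le f(x^0)\}$.

(b) Put $\Delta_k=(f(x^k)-f(x^{k+1}))/\underline\alpha$, so that $\Delta_k\to0$. Convexity gives

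$$\sum_{I\in\mathcal C_k}\alpha_I^k\big(f(x^k)-f(\tilde x_I^k)\big)\le f(x^k)-f(x^{k+1}),$$

and the terms on the left are nonnegative. Hence, for $y=\tilde x_I^k$, the right side of (5) is at most $\Delta_k$. In particular, $f(y)-f^*\ge\delta-\Delta_k$.

The proximal term is differentiable at $y$, so the optimality condition for (2) is

$$f(y')\ge f(y)-\frac1{c_k}\sum_{i\in B(I)}(y_i'-y_i)\ln\frac{y_i}{x_i^k}\qquad\forall\,y'. \tag{6}$$

Take $y'=x^*$ and use $y_i\ln(y_i/x_i^k)\ge y_i-x_i^k$. The left side of (4) is then at least

$$c_k(\delta-\Delta_k)-\sum_{i\in B(I)}|y_i-x_i^k|.$$

Since $d(y_i,x_i^k)\ge(y_i-x_i^k)^2/(2R)$, relation (5) bounds the last sum by $\sqrt{2nRc_k\Delta_k}$. Thus (4) holds with $\epsilon_k=\Delta_k+\sqrt{2nR\Delta_k/c_0}$. **Q.E.D.**

We call $\delta$ the *limiting error*. When it is zero, every cluster point of $\{x^k\}$ minimizes $f$. For a fixed $x^*\in X^*$, we will use the vectors $L^k\in\mathbb R^q_+$ given by

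$$L_j^k=\sum_{i\in B_j}x_i^*\ln\frac R{x_i^k}. \tag{7}$$

A large $L_j^k$ means that some variable of block $j$ that is positive in $x^*$ is close to zero in $x^k$.

## 3. CONSTRUCTION OF STALLING EXAMPLES

A small example shows the mechanism. Take two blocks $(u_1,v_1)$ and $(u_2,v_2)$, the subsets $\{1\}$ and $\{2\}$ with equal weights, $c_k=\ln(5/4)$, and

$$f(x)=\max\{v_1-u_1,\ v_2-u_2,\ \|x\|_1-3\},\qquad x=(u_1,v_1,u_2,v_2)\ge0.$$

The unique minimizer is $(1,0,1,0)$, and $f^*=-1$. Let $x^k=\beta(\frac14,1,\frac14,1)$ with $0<\beta\le1$. The vector $\beta(\frac5{16},\frac45,0,\frac9{20})$ solves the first subproblem: it does so when $f$ is replaced by its minorant $v_1-u_1$, and the two functions agree there. The symmetric vector solves the second subproblem, and the average is $\frac58x^k$. With these choices, $x^k\to0$ and $f(x^k)\to0>f^*$.

Each processor increases its own $u_j$, but the averaging takes away more than was gained. The variables $v_j$ keep the cost positive and decreasing while this happens.

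This example depends on a choice among the solutions of the subproblems. The general construction removes that dependence. We say that the algorithm *stalls* if every subproblem it meets has a unique solution and $\{x^k\}$ converges to a point outside $X^*$. From here on, our examples have $n=2q$ and $x=(u,v)\in\mathbb R^q\times\mathbb R^q$, with block $j$ consisting of $u_j$ and $v_j$. We write $S_k=c_0+\dots+c_k$.

**Proposition 1:** Let $\{c_k\}$ and $\{\mathcal C_k\}$ satisfy Assumption A(b), and let the weights, a vector $w\in\mathbb R^q_+$, and a scalar $\delta>0$ be given. Let $t_I^k\in\mathbb R^q$, $I\in\mathcal C_k$, be uniformly bounded vectors with

$$t^k_{I,j}=0\quad\forall\,j\notin I,\qquad\langle t_I^k,w\rangle>\delta. \tag{8}$$

Define $\xi^0=\mathbf 1$ and

$$\tilde\xi^k_{I,j}=\begin{cases}\xi_j^k\exp(c_kt^k_{I,j})&\text{if }j\in I,\\0&\text{otherwise,}\end{cases}\qquad\xi^{k+1}=\sum_{I\in\mathcal C_k}\alpha_I^k\tilde\xi_I^k.$$

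Assume that for some $K>0$ and $\sigma>0$,

$$\tilde\xi^k_{I,j}\le Ke^{-\sigma S_k}\qquad\forall\,k,\ I\in\mathcal C_k,\ j\in Q. \tag{9}$$

(a) There is a convex function $f$, finite and Lipschitz continuous on $\mathbb R_+^{2q}$, with unique minimizer $(w,0)$, $f^*=-\delta$, and $f(0)=0$. There is also a positive starting point from which (2)-(3), applied to $f$, stalls with $x^k\to0$.

(b) If $t_I^k=t_I$ depends only on $I$, then $f$ can be chosen polyhedral, depending only on $w,\delta,\sigma,c_0$, and the $t_I$. Stalling then occurs from a nonempty open set of starting points, which depends only on these data and on $K$.

**Proof:** Let $T$ bound all the $\|t_I^k\|_1$. Put

$$V=\frac\sigma6,\qquad\kappa=\frac V{2q},\qquad\gamma=1-e^{-\kappa c_0/4}.$$

Choose $\eta\in(0,1)$ and then $\epsilon>0$ so that

$$\eta\le\frac\kappa q,\qquad-\ln(1-\eta)\le\frac{\kappa c_0}2,\qquad2T\epsilon<\min\Big\{\eta^2,\frac{\kappa\gamma^2}8\Big\}. \tag{10}$$

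Let $\theta=\kappa/4$ in case (a) and $\theta=0$ in case (b). For nonempty $I\subseteq Q$, let $s_I=V+\eta^2|I|$, and let $\omega_I\in\mathbb R^q$ have components $1$ on $I$ and $1-\eta$ elsewhere. We first prescribe the iterates and then fit $f$ to them.

*The variables $v$.* Let $\mathcal V$ be the convex set of $v\in(0,1]^q$ with $\min_jv_j\ge(1-\eta)\max_jv_j$, and take $v^0\in\mathcal V$. Given $v^k\in\mathcal V$ and $I\in\mathcal C_k$, let $\tau_I^k$ be the unique positive solution of

$$\frac1{c_k}\sum_{j\in I}\ln\frac{v_j^k}\tau=s_I+\theta\tau. \tag{11}$$

The right side is positive, so $\tau_I^k<1$. Define

$$g^k_{I,j}=\begin{cases}c_k^{-1}\ln(v_j^k/\tau_I^k)&\text{if }j\in I,\\0&\text{otherwise,}\end{cases}\qquad v^{k+1}=\sum_{I\in\mathcal C_k}\alpha_I^k\tau_I^k\omega_I\in\mathcal V.$$

By (10) and (11), the numbers $g^k_{I,j}$, $j\in I$, have their sum in $[V,2V]$ and differ from one another by at most $\kappa/2$. Their mean is at least $2\kappa$. Therefore

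$$\kappa\le g^k_{I,j}\le2V\qquad\forall\,j\in I. \tag{12}$$

Since $\tau_I^k=v_j^k\exp(-c_kg^k_{I,j})$ for $j\in I$, it follows that

$$\max_jv_j^{k+1}\le e^{-\kappa c_k}\max_jv_j^k,\qquad\min_jv_j^{k+1}\ge e^{-3Vc_k}\min_jv_j^k.$$

Consequently $\max_I\tau_I^k\to0$, and

$$\tau_I^k\ge e^{-\sigma S_k/2}\min_jv_j^0. \tag{13}$$

Suppose that $I\in\mathcal C_k\cap\mathcal C_l$ with $l>k$, and let $\bar v=\max_jv_j^k$. From (10), (11), and $c_l\ge c_k$,

$$\ln\tau_I^k\ge\ln\bar v-\frac{\kappa c_k}2-\frac{c_ks_I}{|I|}-c_k\theta,\qquad\ln\tau_I^l\le\ln\bar v-\kappa c_k-\frac{c_ks_I}{|I|}.$$

Thus $\ln(\tau_I^k/\tau_I^l)\ge\kappa c_0/4$, and so

$$|\tau_I^k-\tau_I^l|\ge\gamma\max\{\tau_I^k,\tau_I^l\}. \tag{14}$$

*The variables $u$.* Take any $u^0$ with $0<u_j^0\le\epsilon(\min_iv_i^0)^2/K$ for all $j$. The admissible pairs $(u^0,v^0)$ form a set with nonempty interior. Put $u_j^k=u_j^0\xi_j^k$ and $\tilde u^k_{I,j}=u_j^0\tilde\xi^k_{I,j}$. By (9) and (13),

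$$\tilde u^k_{I,j}\le\epsilon(\tau_I^k)^2. \tag{15}$$

Hence the point $y_I^k=(\tilde u_I^k,\tau_I^k\omega_I)$ lies in the polytope

$$Y_I=\{(u,\tau\omega_I)\mid0\le\tau\le1,\ \ 0\le u_j\le\epsilon\tau\text{ for }j\in I,\ \ u_j=0\text{ for }j\notin I\}.$$

By construction, $(u^{k+1},v^{k+1})=\sum_I\alpha_I^ky_I^k$, and this vector tends to zero.

*The function $f$.* For $y=(u,\tau\omega_I)\in Y_I$ and $\|t\|_1\le T$, let

$$\zeta_I(y,t)=s_I\tau+\frac\theta2\tau^2-\langle t,u\rangle.$$

This is nonnegative because $T\epsilon<V$. Define a compact set $E\subset\mathbb R^{2q}\times\mathbb R$ as follows.

- In case (a), $E$ consists of $((w,0),-\delta)$, the origin, and the pairs $(y_I^k,\zeta_I(y_I^k,t_I^k))$.
- In case (b), $E$ consists of $((w,0),-\delta)$ and the pairs $(y,\zeta_I(y,t_I))$, $y\in Y_I$, for each subset $I$ that is used.

Fix $M>\max\{T,2V\}$. Let $f=+\infty$ outside $\mathbb R_+^{2q}$, and for $x\ge0$ let

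$$f(x)=\min\{\zeta+M\|x-y\|_1\mid(y,\zeta)\in\operatorname{conv}E\}.$$

This function is convex, is Lipschitz continuous on the orthant, and is polyhedral in case (b). Only one point of $E$ has a negative last coordinate, so $(w,0)$ is the unique minimizer and $f^*=-\delta$.

*Supporting functions.* For $J\in\mathcal C_l$, consider the affine function

$$\ell_J^l(u,v)=\langle g_J^l,v\rangle-\langle t_J^l,u\rangle-\frac\theta2(\tau_J^l)^2.$$

By (8), $\ell_J^l(w,0)<-\delta$. For $y=(u,\tau\omega_I)\in Y_I$, relation (11) gives the identity

$$\zeta_I(y,t)-\ell_J^l(y)=\tau\Big[s_I-s_J+\eta\sum_{j\in J\setminus I}g^l_{J,j}\Big]+\frac\theta2(\tau-\tau_J^l)^2+\langle t_J^l-t,u\rangle. \tag{16}$$

If $I\ne J$, the bracket is at least $\eta^2$. This is immediate when $J\subset I$. Otherwise, (12) and (10) bound the bracket below by $-(q-1)\eta^2+\eta\kappa\ge\eta^2$. So for $I\ne J$, expression (16) is at least $(\eta^2-2T\epsilon)\tau$, which is positive unless $y=0$.

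Now let $I=J$. In case (b), (16) vanishes on $Y_J$. In case (a), it vanishes at $y_J^l$ and is positive at the origin. At $y_J^k$ with $k\ne l$, relations (14) and (15) show that it is at least

$$\big(\kappa\gamma^2/8-2T\epsilon\big)(\tau_J^k)^2>0.$$

We have shown that $\zeta\ge\ell_J^l(y)$ for all $(y,\zeta)\in E$, and we have found the cases of equality. The gradient of $\ell_J^l$ has maximum norm less than $M$. Therefore $f\ge\ell_J^l$, with equality exactly at $y_J^l$ in case (a), and exactly on $Y_J$ in case (b). Since $y_J^l\to0$ and $\ell_J^l(y_J^l)\to0$, continuity gives $f(0)=0$.

*The subproblems.* Suppose that $x^l=(u^l,v^l)$, and consider (2) for the set $J\in\mathcal C_l$. If $f$ is replaced by $\ell_J^l$, the objective depends only on the blocks in $J$ and is strictly convex in them. Its minimum is attained at

$$u_j=u_j^l\exp(c_lt^l_{J,j})=\tilde u^l_{J,j},\qquad v_j=v_j^l\exp(-c_lg^l_{J,j})=\tau_J^l,\qquad j\in J.$$

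Because $f\ge\ell_J^l$ with equality at $y_J^l$, the solutions of (2) are the points that have these components and satisfy $f=\ell_J^l$. A point of $Y_J$ is determined by its blocks in $J$, so $y_J^l$ is the only solution. By induction, $x^k=(u^k,v^k)$ for all $k$. **Q.E.D.**

## 4. THE LIMITING ERROR FOR FIXED WEIGHTS

In this section $\mathcal C_k=\mathcal C$ and $\alpha_I^k=\alpha_I$ do not depend on $k$. For a probability vector $\lambda$ on $\mathcal C$ and for $w\in\mathbb R_+^q$, define

$$\nu_j(\lambda)=\sum_{I\ni j}\lambda_I,\qquad H_j(\lambda)=\sum_{I\ni j}\lambda_I\ln\frac{\lambda_I}{\alpha_I\nu_j(\lambda)},\qquad\Gamma(w)=\min_\lambda\sum_{j=1}^qw_jH_j(\lambda),$$

where terms with $\lambda_I=0$ are omitted. We will use the standard variational formula

$$H_j(\lambda)=\sup\Big\{\sum_{I\ni j}\lambda_Ia_I\ \Big|\ \sum_{I\ni j}\alpha_Ie^{a_I}\le1\Big\}. \tag{17}$$

Both sides vanish if $\nu_j(\lambda)=0$. Otherwise, Jensen's inequality shows that the supremum is at most $H_j(\lambda)$, and this value is approached as $e^{a_I}\to\lambda_I/(\alpha_I\nu_j(\lambda))$. The supremum is unchanged if the constraint is made strict.

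The next proposition identifies $\Gamma(w)/\bar c$ as the exact worst-case limiting error.

**Proposition 2:** Let the subsets and weights be fixed, and let $c_k\to\bar c\in(0,\infty]$.

(a) Let $x^*\in X^*$ and $w_j=\sum_{i\in B_j}x_i^*$. Then

$$\lim_{k\to\infty}f(x^k)-f^*\le\frac{\Gamma(w)}{\bar c}\le\frac{\|x^*\|_1}{e\bar c}. \tag{18}$$

In particular, $f(x^k)\to f^*$ if $\bar c=\infty$.

(b) Let $\bar c<\infty$, $w\in\mathbb R^q_+$, and $0<\delta<\Gamma(w)/\bar c$. There is a polyhedral $f$ on $\mathbb R^{2q}$, with unique minimizer $(w,0)$, on which the algorithm stalls with limiting error $\delta$ from a nonempty open set of starting points.

(c) If $w>0$, then $\Gamma(w)>0$ unless $\mathcal C=\{Q\}$.

**Proof:** (a) Let $\delta$ be the limiting error, and let $\lambda$ attain the minimum defining $\Gamma(w)$. For $i\in B_j$, the numbers $a_I=\ln(\tilde x^k_{I,i}/x_i^{k+1})$, $I\ni j$, are feasible in (17), by (3). Multiply (4) by $\lambda_I$, sum over $I$, and apply (17). This gives

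$$c_k(\delta-\epsilon_k)\le\Gamma(w)+\sum_j\nu_j(\lambda)(L_j^k-L_j^{k+1}).$$

Since $L^k\ge0$ and $\nu_j(\lambda)\le1$, summation yields

$$\sum_{l=0}^kc_l(\delta-\epsilon_l)\le(k+1)\Gamma(w)+\|L^0\|_1.$$

Dividing by $S_k$ and letting $k\to\infty$ proves the first inequality in (18). For the second, put $\pi_j=\nu_j(\alpha)$ and note that $H_j(\alpha)=-\pi_j\ln\pi_j\le1/e$.

(b) Let $\mathcal A$ be the nonempty convex set of arrays $(a_{I,j})$, $I\in\mathcal C$, $j\in I$, such that

$$\sum_{I\ni j}\alpha_Ie^{a_{I,j}}<1\qquad\forall\,j.$$

We claim that some $a\in\mathcal A$ satisfies $\sum_{j\in I}w_ja_{I,j}>\bar c\delta$ for every $I$. If not, the vectors formed by these sums make up a convex set disjoint from $\{z\mid z_I>\bar c\delta\ \forall I\}$. Separation gives a probability vector $\lambda$ with

$$\sum_jw_j\sum_{I\ni j}\lambda_Ia_{I,j}\le\bar c\delta\qquad\forall\,a\in\mathcal A.$$

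By (17), this implies $\Gamma(w)\le\bar c\delta$, a contradiction.

Take such an array, and set $t_{I,j}=a_{I,j}/\bar c$ for $j\in I$ and $t_{I,j}=0$ otherwise. Then (8) holds. Since $c_k\to\bar c$, there is a $\beta\in(0,1)$ such that $\xi_j^{k+1}\le\beta\xi_j^k$ for all $j$ and all large $k$. Since $S_k\le(k+1)\bar c$, condition (9) holds with $\sigma=-(\ln\beta)/\bar c$ and some $K$. Now apply Prop. 1(b).

(c) If $\nu_j(\lambda)>0$, then $H_j(\lambda)/\nu_j(\lambda)$ is the sum of two nonnegative terms: $\ln(1/\pi_j)$, and the relative entropy of $(\lambda_I/\nu_j(\lambda))_{I\ni j}$ with respect to $(\alpha_I/\pi_j)_{I\ni j}$.

Suppose that $H_j(\lambda)=0$ for all $j$, and choose $j$ with $\nu_j(\lambda)>0$. Then $\pi_j=1$, so $j$ belongs to every set of $\mathcal C$, and the vanishing of the relative entropy gives $\lambda=\alpha$. By the covering condition, $\nu_j(\lambda)>0$ now holds for all $j$. Hence $\pi_j=1$ for all $j$, that is, $\mathcal C=\{Q\}$. **Q.E.D.**

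As an illustration, let $\mathcal C$ consist of all subsets of size $s$, with equal weights, and let $w=\mathbf 1$. The function $\sum_jH_j$ is convex by (17), and it is invariant under permutations of $Q$. It is therefore minimized at $\lambda=\alpha$, so that

$$\frac{\Gamma(w)}{\|w\|_1}=\frac sq\ln\frac qs.$$

Letting $s/q\to1/e$ shows that the constant in (18) cannot be improved. Two processors already give $(\ln2)/2\approx0.347$, compared with $1/e\approx0.368$.

## 5. RATE OF GROWTH OF THE PENALTY PARAMETER

We now let the subsets and weights vary. Suppose that Assumption B holds, that $c_k\to\infty$, and that the limiting error $\delta$ is positive. Since $x^{k+1}\ge\underline\alpha\tilde x_I^k$, relations (4) and (7) give

$$L^k(I)-L^{k+1}(I)\ge c_k(\delta-\epsilon_k)-\|x^*\|_1\ln(1/\underline\alpha).$$

Thus, for all large $k$,

$$L^{k+1}(I)\le L^k(I)-\frac{c_k\delta}2\qquad\forall\,I\in\mathcal C_k. \tag{19}$$

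If every $\mathcal C_k$ contains a partition of $Q$, adding (19) over that partition contradicts $L^k\ge0$. In this case, which includes the case $q=2$, the condition $c_k\to\infty$ is enough.

Overlapping subsets behave differently. Several processors can count the same decrease of $L$ on shared blocks, while each of them increases $L$ on a block of its own. The next lemma exploits this.

**Lemma 2:** Let $q=m_0+m_1$ with $m_0,m_1\ge2$, and let $1\le r<\sqrt{m_0m_1}$, $c_0>0$, and $\delta>0$. There are a polyhedral $f$ on $\mathbb R^{2q}$ with unique minimizer $(\mathbf 1,0)$, two families of $m_1$ and $m_0$ subsets, and a nonempty open set of starting points with the following property. When the two families are used alternately with equal weights, the algorithm stalls with limiting error $\delta$ for every sequence that starts at $c_0$ and satisfies

$$c_k\le c_{k+1}\le rc_k\qquad\forall\,k. \tag{20}$$

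**Proof:** Split $Q$ into sets $Q_0$ and $Q_1$ of sizes $m_0$ and $m_1$. For $s\in\{0,1\}$ and $k\equiv s\pmod2$, let

$$\mathcal C_k=\{Q_s\cup\{j\}\mid j\in Q_{1-s}\}.$$

The two families have no set in common. Choose $r'$ with $r<r'<\sqrt{m_0m_1}$, and put $a_s=a/\sqrt{m_s}$ with $a>0$. For $I=Q_s\cup\{j\}$, let $t_I$ equal $a_s$ on $Q_s$, equal $-r'a_{1-s}$ at $j$, and vanish elsewhere. Then

$$\langle t_I,\mathbf 1\rangle=\frac{a(\sqrt{m_0m_1}-r')}{\sqrt{m_{1-s}}},$$

so (8) holds with $w=\mathbf 1$ if $a$ is large enough.

All sets $I\in\mathcal C_k$ that contain $j$ have the same value of $t_{I,j}$, which we denote by $t_j^k$. For $j\in Q_s$, this value is $a_s$ if $k\equiv s$ and $-r'a_s$ otherwise. By induction on $k$,

$$e^{\sigma S_k}\tilde\xi^k_{I,j}\le\exp\Big(\sum_{l=0}^kc_l(t_j^l+\sigma)\Big). \tag{21}$$

Choose $\sigma>0$ with $(r+1)\sigma\le(r'-r)\min\{a_0,a_1\}$, and let $j\in Q_s$. The terms of the sum with $l\not\equiv s$ are negative. A term with $l\equiv s$ and $l\ge1$, added to the term before it, gives at most

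$$c_{l-1}\big[r(a_s+\sigma)-r'a_s+\sigma\big]\le0.$$

The sum is therefore at most $c_0(a+\sigma)$. So (9) holds with the same $K$ and $\sigma$ for all sequences satisfying (20), and Prop. 1(b) applies. **Q.E.D.**

**Proposition 3:** Let $m\ge2$.

(a) If Assumption B holds, $|\mathcal C_k|\le m$ for all $k$, and $\sum_kc_k/m^k=\infty$, then $f(x^k)\to f^*$.

(b) Let $1\le r<m$ and $c_0>0$. There are a polyhedral $f$ on $\mathbb R^{4m}$ with a unique minimizer, two alternating families of $m$ subsets with weights $1/m$, and a nonempty open set of starting points from which the algorithm stalls for every sequence satisfying (20).

In particular, under Assumptions A and B, the choice $c_k=c_0r^k$ guarantees $f(x^k)\to f^*$ with $m$ processors if and only if $r\ge m$.

**Proof:** (a) The hypothesis implies $c_k\to\infty$. Suppose that $\delta>0$, and add (19) over $I\in\mathcal C_k$. Each block is counted at least once and at most $m$ times, so

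$$\|L^{k+1}\|_1\le m\|L^k\|_1-\frac{c_k\delta}2$$

for large $k$. Dividing by $m^{k+1}$ and summing gives $\sum_kc_k/m^k<\infty$, a contradiction.

(b) Apply Lemma 2 with $m_0=m_1=m$. **Q.E.D.**

Since the example in (b) is the same for all sequences satisfying (20), it also defeats adaptive rules. For instance, no rule that raises $c_k$ by a factor of at most ten per iteration is safe with eleven processors.

Without Assumption B, no prescribed growth is sufficient. Take $q=2$, the subsets $\{1\}$ and $\{2\}$, and $t_{\{j\},j}=1$. At iterations $k\equiv j\pmod2$, give the set $\{j\}$ the weight $\exp(-2S_{k+2})$. Then $\tilde\xi^k_{\{j\},j}\le e^{-S_k}$ for $k\ge2$, and Prop. 1(b) applies with $w=\mathbf 1$ and $\delta=1/2$.

We next fix the number of blocks and allow any number of processors. Define

$$\rho_3=\frac{1+\sqrt5}2,\qquad\rho_q=\sqrt{\lfloor q^2/4\rfloor}\quad\text{for }q\ge4.$$

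The growth permitted by (19) is governed by the linear maps $A_P$, $P\subseteq Q$, given by

$$(A_Pz)_j=\begin{cases}0&\text{if }j\in P,\\z_j+z(P)&\text{otherwise.}\end{cases}$$

**Lemma 3:** For each $q\ge3$ there is a constant $C$ such that

$$\|A_{P_k}\cdots A_{P_1}z\|_1\le C\rho_q^k\|z\|_1$$

for all $k$, all $P_1,\dots,P_k\subseteq Q$, and all $z\in\mathbb R^q_+$.

**Proof:** Since $A_\emptyset$ is the identity and $A_Q=0$, we may assume that every set has a size $p$ with $1\le p\le q-1$. We may also assume that $z\ne0$. Let $z^k$ be the vector after $k$ steps. Every component of $z^k$ is at most $\|z^{k-1}\|_1$. Hence, if the next step uses $P$,

$$\|z^{k+1}\|_1=\|z^k\|_1+(q-1-p)z^k(P)\le\|z^k\|_1+p(q-1-p)\|z^{k-1}\|_1.$$

If $q=3$ or $q$ is even, the largest value of $p(q-1-p)$ is $\rho_q^2-\rho_q$. The result then follows by induction, with $C=q$.

Now let $q=2h+1$ with $h\ge2$, and put $\mu=\rho_q^2=h(h+1)$. Here we use the Euclidean norm.

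We first reduce to the case where each step selects the largest components. Suppose that a step is applied to a vector $z$ with $i\in P$, $j\notin P$, and $z_i<z_j$. Replace $i$ by $j$ in $P$. After components $i$ and $j$ are interchanged, the new result dominates the old one. The largest norm reachable in a given number of steps is a monotone, permutation invariant function of the initial vector. So we may assume that each $P$ indexes $p$ largest components of the current vector.

Call $\|A_Pz\|^2/\|z\|^2$ the *gain* of a step. Let $s$ be the number of positive components of $z$ outside $P$, and let $a$ and $b$ be the norms of the parts of $z$ inside and outside $P$. Then

$$\|A_Pz\|^2=(q-p)z(P)^2+2z(P)z(Q\setminus P)+b^2\le p(q-p)a^2+2\sqrt{ps}\,ab+b^2. \tag{22}$$

Since $s\le q-p$, the quadratic form on the right is positive semidefinite. The gain is thus at most its trace, $p(q-p)+1$.

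Call a step *central* if $p\in\{h,h+1\}$. A central step has gain at most $\mu+1$, and any other step has gain at most $\mu-1$. If the preceding step used a set of size $p'$, then $z$ has at least $p'$ zero components, so

$$s\le\max\{0,q-p-p'\}. \tag{23}$$

Consider a central step that follows a central step. If $s=0$, its gain is at most $\mu$. Otherwise, (23) gives $p=p'=h$ and $s=1$. By the equality in (22), the gain is again at most $\mu$ provided that

$$2z(P)\le(\mu-1)b. \tag{24}$$

Let $\Delta$ be the sum of the components removed at the preceding step, and let $s'$ be the value of $s$ for that step. Each component that was not removed was at most $\Delta/h$, and was then increased by $\Delta$. Therefore

$$b\ge\Delta,\qquad z(P)\le\Big(h+\frac{\min\{h,s'\}}h\Big)\Delta.$$

If $h\ge3$, then $2(h+1)\le\mu-1$, so (24) holds. It also holds if $h=2$ and $s'\le1$.

The only remaining case is $h=2$, $p=p'=2$, $s=1$, and $s'\ge2$. By (23), it can occur only at the second step of a run of central steps. If the run follows a noncentral step, then (23) also gives $s'=2$. The eigenvalues of the form in (22) then bound the gains of the first two steps of the run by

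$$\frac{7+\sqrt{41}}2<6.71\qquad\text{and}\qquad\frac{7+\sqrt{33}}2<6.38.$$

Together with the noncentral step, these have total gain at most $5\cdot6.71\cdot6.38<216=\mu^3$.

Finally, group each noncentral step with the run of central steps that follows it. By the preceding estimates and $(\mu-1)(\mu+1)<\mu^2$, a group of $l$ steps has total gain at most $\mu^l$. An initial run of $l$ central steps has total gain at most $(1+1/\mu)^2\mu^l$. Hence $\|z^k\|\le(1+1/\mu)\rho_q^k\|z^0\|$, and the result follows by equivalence of norms. **Q.E.D.**

**Proposition 4:** Let there be $q\ge3$ blocks.

(a) If Assumption B holds and $\sum_kc_k/\rho_q^k=\infty$, then $f(x^k)\to f^*$.

(b) Let $\{c_k\}$ satisfy (20) for some $r<\rho_q$. There are a periodic sequence of families with equal weights, a convex $f$ that is Lipschitz continuous on $\mathbb R_+^{2q}$ and has a unique minimizer, and a positive starting point from which the algorithm stalls. For $q\ge4$, $f$ can be chosen polyhedral.

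In particular, under Assumptions A and B, the choice $c_k=c_0r^k$ guarantees $f(x^k)\to f^*$ for all problems with $q$ blocks if and only if $r\ge\rho_q$.

**Proof:** (a) For $z\ge0$, let

$$N(z)=\sup\big\{\rho_q^{-k}\|A_{P_k}\cdots A_{P_1}z\|_1\ \big|\ k\ge0,\ P_1,\dots,P_k\subseteq Q\big\}.$$

By Lemma 3, $N$ is finite. It is monotone, convex, and positively homogeneous, and it satisfies $N(z)\ge\|z\|_1$ and $N(A_Pz)\le\rho_qN(z)$. Moreover,

$$N(z+\beta\mathbf 1)\ge N(z)+\beta\qquad\forall\,\beta\ge0. \tag{25}$$

This is clear for $z=0$, and otherwise it follows from $z+\beta\mathbf 1\ge(1+\beta/\|z\|_1)z$.

We claim that if $z,z'\ge0$ and $z'(I)\le z(I)$ for all $I$ in a family covering $Q$, then

$$N(z')\le\rho_qN(z). \tag{26}$$

Let $\chi_j=1-z_j'/z_j$ if $z_j'<z_j$, and let $\chi_j=0$ otherwise. Put $\Delta=\sum_j\chi_jz_j$. Let $P$ be a random set that contains each $j$ with probability $\chi_j$. If $\chi_j>0$, then

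$$\mathbb E(A_Pz)_j\ge(1-\chi_j)z_j=z_j'.$$

If $\chi_j=0$, choose a set $I$ of the family that contains $j$. Then

$$z_j'\le z_j+\sum_{i\in I\setminus\{j\}}(z_i-z_i')\le z_j+\Delta=\mathbb E(A_Pz)_j.$$

Thus $z'\le\mathbb E\,A_Pz$, and (26) follows from the monotonicity and convexity of $N$.

The hypothesis implies $c_k\to\infty$. Suppose that $\delta>0$. For large $k$, (19) allows us to apply (26) with $z=L^k$ and $z'=L^{k+1}+\frac{c_k\delta}{2q}\mathbf 1$. Together with (25), this gives

$$N(L^{k+1})+\frac{c_k\delta}{2q}\le\rho_qN(L^k).$$

Dividing by $\rho_q^{k+1}$ and summing gives $\sum_kc_k/\rho_q^k<\infty$, a contradiction.

(b) For $q\ge4$, apply Lemma 2 with $m_0=\lfloor q/2\rfloor$ and $m_1=\lceil q/2\rceil$.

Let $q=3$. Since $r^2<r+1$, we can choose $\beta$ with $r^2/(r+1)<\beta<1$. Let $\mathcal C_k$ consist of the two pairs that contain the block congruent to $k$ modulo 3. Put $t_j^k=1$ if $j\equiv k\pmod3$, and $t_j^k=-\beta$ otherwise. Let $t^k_{I,j}=t_j^k$ for $j\in I$, and $t^k_{I,j}=0$ for $j\notin I$. Then (8) holds with $w=\mathbf 1$ and $\delta=(1-\beta)/2$, and (21) holds as before.

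Choose $\sigma\in(0,\beta)$ so small that

$$1+\sigma\le(\beta-\sigma)\frac{r+1}{r^2}.$$

The only positive terms of the sum in (21) are those with $l\equiv j\pmod 3$. By (20), $c_{l-1}+c_{l-2}\ge c_l(r+1)/r^2$. So each positive term with $l\ge2$, added to the two terms before it, gives a nonpositive total. The sum is therefore bounded above, (9) holds, and Prop. 1(a) applies. **Q.E.D.**

Propositions 3 and 4 settle all geometric sequences. They do not decide borderline sequences, such as those that grow like $m^k/k^2$ in Prop. 3.

## 6. RELATION TO THE EXPONENTIAL MULTIPLIER METHOD

We finally express the polyhedral examples as linear programs, adapting the duality argument of [BeT94, Section 5]. On the orthant, the function $f$ of Prop. 1(b) is the maximum of finitely many affine functions. It can therefore be written as

$$f(x)=\max_{z\in Z}\{-h_0(z)-\langle x,h(z)\rangle\},\qquad x\ge0,$$

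where $Z$ is a unit simplex and $h_0$ and $h=(h_1,\dots,h_n)$ are linear. Thus $-f$ is the dual function of the linear program

$$\text{minimize }h_0(z)\quad\text{subject to }z\in Z,\quad h_i(z)\le0,\quad i=1,\dots,n. \tag{27}$$

This program has optimal value $\delta$ and the unique multiplier vector $(w,0)$. It also satisfies Slater's condition. Indeed, compactness of $X^*$ gives $\min_{z\in Z}\langle x,h(z)\rangle<0$ for all nonzero $x\ge0$, and the minimax theorem then yields a $z\in Z$ with $h(z)<0$.

In the exponential multiplier method with partial elimination of constraints, the processor with subset $I$ solves

$$\begin{aligned}&\text{minimize }&&h_0(z)+\frac1{c_k}\sum_{i\in B(I)}x_i^ke^{c_kh_i(z)}\\&\text{subject to }&&z\in Z,\quad h_i(z)\le0\quad\forall\,i\notin B(I).\end{aligned} \tag{28}$$

This problem has a solution $z_I^k$ by compactness, and it has a Kuhn-Tucker vector by Slater's condition [Roc70, Th. 28.2]. The processor returns the vector $y$ whose components are $x_i^k\exp(c_kh_i(z_I^k))$ for $i\in B(I)$, and the Kuhn-Tucker multipliers for $i\notin B(I)$. The returned vectors are averaged as in (3).

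**Proposition 5:** Apply this method to (27), with the parameters and a starting point of Prop. 1(b). For every choice of solutions and multipliers in (28), we have $x^k\to0$ and

$$\max_ih_i(z_I^k)>\frac\delta{\|w\|_1}\quad\forall\,k,\ I\in\mathcal C_k,\qquad\lim_{k\to\infty}\max_{I\in\mathcal C_k}|h_0(z_I^k)|=0.$$

**Proof:** The Kuhn-Tucker conditions for (28) show that $z_I^k$ minimizes $h_0+\langle y,h\rangle$ over $Z$. Hence, for all $y'\ge0$,

$$f(y')\ge f(y)-\langle h(z_I^k),y'-y\rangle\ge f(y)-\sum_{i\in B(I)}h_i(z_I^k)(y_i'-y_i).$$

The second inequality uses feasibility and complementary slackness for the retained constraints. This is condition (6), so $y$ solves (2). By uniqueness, $y$ is the point $y_I^k$ of Prop. 1, and so $x^k\to0$.

For $j\in I$, the constraint whose multiplier is $u_j$ consequently has the value $t_{I,j}$ at $z_I^k$. The bound on the violation now follows from (8). Finally,

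$$h_0(z_I^k)=-f(y_I^k)-\langle y_I^k,h(z_I^k)\rangle\to0,$$

because $y_I^k\to0$, $f(y_I^k)\to0$, and $h$ is bounded on $Z$. **Q.E.D.**

For the ordinary exponential method, weighted averages of the primal iterates approach the optimal set [TsB93]. In the examples above, averaging does not help. The averages with weights proportional to $c_k\alpha_I^k$ have cost tending to $0$, while every feasible point costs at least $\delta$. Hence none of their cluster points is feasible.

## REFERENCES

[BeT94] D. P. Bertsekas and P. Tseng, "Partial proximal minimization algorithms for convex programming," SIAM J. Optim., 4 (1994), 551–572.

[BoP22] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," Math. Programming, 195 (2022), 553–603.

[CeZ92] Y. Censor and S. A. Zenios, "Proximal minimization algorithm with D-functions," J. Optim. Theory Appl., 73 (1992), 451–464.

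[ChT93] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," SIAM J. Optim., 3 (1993), 538–543.

[CLS24] H. Chen, J. Li, and A. M.-C. So, "Spurious stationarity and hardness results for Bregman proximal-type algorithms," arXiv:2404.08073, 2024 (revised 2026).

[Eck93] J. Eckstein, "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming," Math. Oper. Res., 18 (1993), 202–226.

[FeM91] M. C. Ferris and O. L. Mangasarian, "Parallel constraint distribution," SIAM J. Optim., 1 (1991), 487–500.

[Ha90] C. D. Ha, "A generalization of the proximal point algorithm," SIAM J. Control Optim., 28 (1990), 503–512.

[KoB72] B. W. Kort and D. P. Bertsekas, "A new penalty function method for constrained minimization," Proc. IEEE Conf. Decision and Control, 1972, 162–166.

[LRS26] X. Li, R. T. Rockafellar, and D. Sun, "Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization," arXiv:2609.23519, 2026.

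[Roc70] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[RoS60] G.-C. Rota and G. Strang, "A note on the joint spectral radius," Indag. Math., 22 (1960), 379–381.

[THG17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Math. Programming, 161 (2017), 307–345.

[TsB93] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," Math. Programming, 60 (1993), 1–19.
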